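\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\title{No cipher with a sublinear key is unconditionally secure for all stationary ergodic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One code can compress every stationary ergodic source with redundancy $o(n)$, where $n$ is the message length, and known entropically secure ciphers have keys about as long as the worst-case redundancy of a code. We ask whether one cipher can protect every binary stationary ergodic source with $o(n)$ key bits.

The answer is no, even if the key consumption may depend on the message and the rate $o(n)$ may depend on the source. For every such cipher there is an ergodic source on which, at infinitely many lengths, a computationally unbounded adversary who knows the source recovers $n-o(n)$ consecutive letters of the message with probability tending to one.

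For prescribed key lengths $k_n$ we find exactly the sets of message lengths along which every cipher can be broken. Some cipher has vanishing leakage on each ergodic source if and only if $\liminf k_n/n>0$. If the leakage need only vanish along a subsequence depending on the source, then $n/\log^* n$ key bits suffice and $n/(\log^* n)^{1+a}$, $a>0$, do not. Finally, for stationary sources obeying Hilberg's entropy bound with exponent $b\in(0,1)$, a fixed leakage $\epsilon\le 1/2$ and large $n$, the optimal key length has order $\epsilon^{-1}n/(\log n)^{1-b}$.
\end{abstract}

\textbf{Keywords:} {\it cryptography, unconditional security, entropic security, key length, stationary ergodic source, universal code, Hilberg's law.}

\section{Introduction}

Suppose that Alice sends Bob an $n$-letter message encrypted with a shared secret key, and that Eve, whose computing power is unlimited, intercepts it. By Shannon's theorem \cite{sh}, perfect secrecy needs a key at least as long as the entropy of the message. Russell and Wang \cite{rw} and Dodis and Smith \cite{ds} studied a weaker requirement, entropic security: interception should raise Eve's chance of guessing any function of the message by at most $\epsilon$, called the leakage. Much shorter keys then become possible, provided that something is known about the source.

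Ryabko connected the key length with data compression. For a known source, $2\log(1/\epsilon)+O(1)$ bits are enough, and for an unknown Markov chain of given order one adds $O(\log n)$ bits \cite{r1}. In \cite{r2} he treated an arbitrary family ${\bf P}$ of distributions, such as a collection of languages, and obtained the key length
\begin{equation}\label{ryabko}
\log S_{\bf P}+2\log(1/\epsilon)+O(1),
\end{equation}
where $\log S_{\bf P}$ is the worst-case redundancy of Shtarkov's code for ${\bf P}$.

Data compression does not need such a family to be specified. The Lempel--Ziv code \cite{lz}, for instance, has expected redundancy $o(n)$ on every stationary ergodic source. In this paper we ask whether a cipher can be universal in the same sense. Can it spend $o(n)$ key bits, and have leakage tending to zero, on every such source?

We show that any positive key rate is enough (Theorem 2), whereas a cipher which always spends $o(n)$ bits fails in a strong sense. Arbitrarily close to any ergodic source there is another one on which, at infinitely many lengths, Eve reads the whole message except for $o(n)$ letters at its two ends (Theorem 3). For prescribed key lengths we determine how often a failure can be forced (Theorem 4). We also find the optimal key length, up to a constant factor, for the stationary sources satisfying an entropy bound that has been proposed for natural languages (Theorem 5). For this family (\ref{ryabko}) saves only $O(\log n)$ bits over the one-time pad.

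The closest earlier negative results concern codes. Shields \cite{shi} and Shields and Weiss \cite{sw} proved that, for any code and any prescribed rate $o(n)$, the redundancy on some ergodic source reaches that rate infinitely often. These theorems do not bound the key length, since entropic security does not imply small redundancy. For example, the family of all point masses has redundancy $n$ and needs no key. Moreover, when the rate may depend on the source, universal codes do exist, so Theorem 3 separates encryption from compression. The earlier lower bounds on the key that we know of concern all distributions of a given min-entropy \cite{ds} or the stronger criterion of maximal correlation \cite{le}.

Several of our tools are borrowed. The cipher is that of \cite{r1,r2}, applied to sources outside the family for which it is built. Our attacks use the counting behind the unicity distance \cite{sh,he}, with a random source in place of a random cipher. Building a process by small changes at rapidly growing scales is a standard method, cf.\ \cite{shi,sw}. The telescoping of entropies in Theorem 4 is of the same kind as Tao's entropy decrement argument \cite{tao}.

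\section{Definitions and preliminaries}

\subsection{Basic concepts}

A {\it source} is a stationary binary process $X=(X_t)_{t\in\Z}$, and the message is $M=X_1\ldots X_n$. Logarithms are binary. The conditional entropies $h_m=H(X_0\mid X_{-m}\ldots X_{-1})$ do not increase with $m$, lie in $[0,1]$, and converge to the entropy rate $h$. Also $H(M)=h_0+\dots+h_{n-1}\ge nh_n$.

A {\it cipher} specifies, for each $n$, how Alice computes a finite word $Y$ from $M$, the key $K$ and her private random bits, and how Bob recovers $M$ from $Y$ and $K$, deterministically and without error. The key consists of $k_n$ fair bits. The message, the key and Alice's bits are independent. Eve knows $Y$, the cipher and the law of $X$. The following definition is that of \cite{rw,ds}.

{\bf Definition 1.} The leakage $\leak_n(X)$ is the infimum of the numbers $\epsilon$ with this property: for every adversary $A$ there is a random variable $\hat A$, independent of $M$, such that
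\begin{equation}\label{def}
|\Pr\{A(Y)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon
\end{equation}
for all $f:\{0,1\}^n\to\{0,1\}^*$. A cipher is $\epsilon$-entropically secure at length $n$ for a family of sources if $\leak_n(X)\le\epsilon$ for all its members.

In particular, for all $A$ and $f$,
\begin{equation}\label{adv}
\leak_n(X)\ge\Pr\{A(Y)=f(M)\}-\max_v\Pr\{f(M)=v\}.
\end{equation}
If the law of $M$ changes by $\delta$ in statistical distance, each probability in (\ref{def}) changes by at most $\delta$, and hence the leakage by at most $2\delta$.

A universal code spends more bits on some messages than on others. We allow a cipher the same freedom.

{\bf Definition 2.} In an {\it adaptive cipher} the key is an infinite sequence of fair bits. Bob reads them in order, and decides from $Y$ and the bits already read when to stop and output $M$. The number of bits he reads is denoted by $L_n$.

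An ordinary cipher is the case $L_n=k_n$. Let $\Lambda_k(Y)$ be the set of $n$-letter words which Bob can output on $Y$ after reading at most $k$ key bits. Our attacks use only the facts that
\[
|\Lambda_k(Y)|\le 2^k,\qquad M\in\Lambda_k(Y)\ \text{ whenever } L_n\le k .
\]

{\bf Definition 3.} A source $X$ is an {\it $\eta$-modification} of $X'$ if it is a measurable shift-commuting function of $X'$ and of an i.i.d.\ process independent of $X'$, and $\Pr\{X_0\ne X'_0\}\le\eta$.

The product of an ergodic process with an i.i.d.\ process is ergodic. Hence a modification of an ergodic source is ergodic.

\subsection{Small-bias sets and universal coding}

{\bf Theorem 1 \cite{aghp}.} {\it For all $n,k\ge1$ there is a map $G:\{0,1\}^k\to\{0,1\}^{n+1}$ such that, for uniform $K$ and every nonzero $u\in\{0,1\}^{n+1}$,}
\[
|E(-1)^{u\cdot G(K)}|\le n\,2^{-\lfloor k/2\rfloor}.
\]

For a family ${\bf P}$ of distributions on $\{0,1\}^n$ put $p_{max}(x)=\sup_{p\in{\bf P}}p(x)$ and $S_{\bf P}=\sum_x p_{max}(x)$. Shtarkov's code \cite{sht} is a prefix-free code with lengths $|c_{Sht}(x)|=\lceil\log(S_{\bf P}/p_{max}(x))\rceil$.

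Let ${\bf P}_m$ consist of the Markov chains of order $m$ whose first $m$ letters are uniform. Group the words $x$ according to the numbers of occurrences of all $(m+1)$-letter subwords. Words in one group are equiprobable under each $p\in{\bf P}_m$, so a group contributes at most 1 to the sum $S_{{\bf P}_m}$. This gives the familiar bound
\begin{equation}\label{types}
\log S_{{\bf P}_m}\le 2^{m+1}\log(n+1).
\end{equation}

\subsection{Clocks}

A {\it clock of period $N$} is the following stationary process $(C_t)$ with values in $\Z_N$. At each time, independently and with probability $1/N$, it is reset to a fresh uniform value. Otherwise $C_t=C_{t-1}+1$. Thus $C_t$ is uniform and is determined by the last reset, so a clock is a shift-commuting function of an i.i.d.\ process. Distances in $\Z_N$ are measured along the cycle.

{\bf Lemma 1.} {\it Let $n$ run through a sequence along which $N/n\to\infty$; the source may depend on $n$. Let $\Phi$ be uniform on $\Z_N$. Suppose that some function of $M$ and some function of $Y$ both lie at distance less than $n$ from $\Phi$ with probability $1-o(1)$. Then the leakage tends to 1.}

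{\it Proof.} Cut $\Z_N$ into $r=\lceil\sqrt{N/n}\,\rceil$ arcs of nearly equal length. Let $f(M)$ and $A(Y)$ be the numbers of the arcs containing the two estimates. The probability that $\Phi$ is within distance $n$ of an arc other than its own is at most $2nr/N=o(1)$. So, with probability $1-o(1)$, both $f(M)$ and $A(Y)$ name the arc of $\Phi$. Each arc has probability $o(1)$, and (\ref{adv}) applies. \hfill$\square$

\section{The cipher}

We take the compression and randomisation scheme of \cite{r1,r2} for Markov chains of growing order, and estimate its leakage on an arbitrary source.

{\bf Constructing the cipher.} Let the message length $n$ and the key length $k\ge1$ be given.

i) Put $m=\lfloor\frac12\log n\rfloor$ and build $c_{Sht}$ for ${\bf P}_m$.

ii) Put $\lambda(x)=0\,c_{Sht}(x)$ if $|c_{Sht}(x)|\le n$, and $\lambda(x)=1\,x$ otherwise. This code is prefix-free, and $|\lambda(x)|\le\min(|c_{Sht}(x)|,n)+1$.

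iii) Take $G$ from Theorem 1.

{\bf Use of the cipher.} Alice appends fair random bits to $\lambda(M)$ to obtain a word $Z$ of length $n+1$, and sends $Y=Z\oplus G(K)$. Bob removes $G(K)$ and decodes the prefix $\lambda(M)$.

{\bf Theorem 2.} {\it For every source $X$ this cipher satisfies
\begin{equation}\label{upper}
k\cdot\leak_n(X)\le 2n(h_m-h_n)+19\sqrt n\,\log(2n).
\end{equation}
In particular, if $\liminf k_n/n>0$, then $\leak_n(X)\to0$ for every source.}

{\it Proof.} Let $p$ and $\pi$ be the laws of $M$ and $Z$. Put $\rho=|\lambda(M)|+\log p(M)$, so that $\pi(Z)=2^{\rho-n-1}$. The member of ${\bf P}_m$ which has the transition probabilities of $X$ shows that $-E\log p_{max}(M)\le m+nh_m$. Together with (\ref{types}) this gives
\begin{equation}\label{red}
E\rho\le n(h_m-h_n)+m+2\sqrt n\log(n+1)+2 .
\end{equation}
Let $\Gamma=\{z:\pi(z)\le2^{k/2-n-1}\}$. We have $\max(\rho,0)\le\rho+2^{-\rho}$, and $E2^{-\rho}\le1$ by Kraft's inequality. Hence
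\[
\Pr\{Z\notin\Gamma\}=\Pr\{\rho>k/2\}\le 2(E\rho+1)/k .
\]

On $\Gamma$ we use the spectral argument of \cite{rw,ds,le}. Given $A$, take $\hat A=A(U)$, where $U$ is an independent uniform word of length $n+1$. Given $f$, put
\[
\pi_v(z)=\Pr\{Z=z,\ Z\in\Gamma,\ f(M)=v\},\qquad a_v(y)=\Pr\{A(y)=v\}.
\]
The operator $Qa(z)=Ea(z\oplus G(K))-Ea(U)$ is diagonal in the basis of characters, so its Euclidean operator norm is at most $n2^{-\lfloor k/2\rfloor}$. The event $Z\in\Gamma$ contributes $\sum_v\langle\pi_v,Qa_v\rangle$ to the difference in (\ref{def}). Since $\sum_v\|\pi_v\|^2\le2^{k/2-n-1}$ and $\sum_v\|a_v\|^2\le2^{n+1}$, the Cauchy--Schwarz inequality bounds this contribution in absolute value by $2n2^{-k/4}$. The complementary event contributes at most its probability. As the leakage never exceeds 1,
\[
k\cdot\leak_n(X)\le2(E\rho+1)+k\min(1,\,2n2^{-k/4}).
\]
The last term is at most $8\log(2n)$. This is clear if $k\le8\log(2n)$, and otherwise the term is at most $k2^{-k/8}\le8$. Now (\ref{red}) gives (\ref{upper}). The final assertion follows because $h_m$ and $h_n$ both tend to $h$. \hfill$\square$

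\section{Ciphers with sublinear key consumption}

By Theorem 2, each individual source is protected by some key length $o(n)$. One might hope that Alice can estimate that length from the message. We show that no adaptive cipher achieves this. Below, a subword always consists of consecutive letters.

{\bf Theorem 3.} {\it Suppose that an adaptive cipher satisfies $L_n/n\to0$ in probability for every ergodic source. Then every ergodic source $X^0$ has, for every $\eta>0$, an $\eta$-modification $X$ such that, along some sequence of lengths $n\to\infty$,

i) $\leak_n(X)\to1$, and

ii) Eve can compute from $Y$ a word which, with probability $1-o(1)$, is a subword of $M$ of length $n-o(n)$.}

The idea is to insert sparse check symbols which Alice cannot tell from noise. She then spends too little key, and Eve uses the checks to reject wrong decryptions. We first do this at a single length.

{\bf Lemma 2.} {\it Let the cipher be as in Theorem 3, let $X'$ be ergodic, and let $0<\alpha,\gamma\le1/2$. For every sufficiently large $n$ there is a $2\alpha$-modification $X''$ of $X'$ for which $\leak_n(X'')\ge1-\gamma$ and Eve finds, with probability at least $1-\gamma$, a subword of the message of length at least $(1-\gamma)n$.}

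{\it Proof.} Put $\ell=\lfloor\gamma n/4\rfloor$, $k=\lfloor\alpha\ell/4\rfloor$ and $N=n^2\ell$. Cut $\Z_N$ into $n^2$ arcs of length $\ell$, called cells.

{\bf Constructing the source.} We draw a random {\it table} in two steps. First, mark each point of $\Z_N$ independently with probability $\alpha$. Second, for each cell $J$ and each assignment $u$ of bits to its unmarked points, choose an independent uniform assignment $F_J(u)$ of bits to its marked points. An $\ell$-letter word, written on $J$, is {\it valid for $J$} if its marked part is $F_J$ of its unmarked part.

Take an independent clock $C$ of period $N$. Whenever $\ell$ successive values of the clock run through a cell $J$ in order, overwrite the marked letters of the corresponding block of $X'$ so that it becomes valid for $J$. These blocks are disjoint. Leave all other letters unchanged, and call the result $X''$.

{\bf The key consumption.} For the moment, probabilities include the choice of the table. With probability $1-o(1)$ the clock is not reset at times $-n,\ldots,2n$, and we condition on this. Call the cells visited at times $1,\ldots,n$ {\it active}. Each is run through once in this period, and we call the corresponding block of $X''$ its {\it true block}. Only the first and last true blocks can extend beyond the message.

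The message now has the law of $n$ letters of the source $\tilde X$ obtained from $X'$ by replacing each letter, independently with probability $\alpha$, by a fair bit. The source $\tilde X$ is ergodic and does not depend on $n$, while $k/n\to\alpha\gamma/16>0$. So, by the hypothesis on the cipher, $M$ belongs to $\Lambda=\Lambda_k(Y)$ with probability $1-o(1)$.

{\bf False blocks.} By the Chernoff bound, with probability $1-o(1)$ every cell has between $\alpha\ell/2$ and $2\alpha\ell$ marks. Condition on such marks and on $X'$, the clock, the true blocks, the key and Alice's bits. This determines $\Lambda$. Of the functions $F_J$ it reveals only one value for each active cell. Therefore a given word is valid for $J$ with conditional probability at most $2^{-\alpha\ell/2}$, unless $J$ is active and the word is its true block.

The words of $\Lambda$ have at most $2^kn$ subwords of length $\ell$, there are $n^2$ cells, and $2^kn^3\,2^{-\alpha\ell/2}\to0$. Thus, with probability $1-o(1)$:
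\begin{quote}
$(*)$ if a subword of a word of $\Lambda$ is valid for a cell, then the cell is active and the subword is its true block.
\end{quote}
By averaging, fix for each large $n$ a table with at most $2\alpha\ell$ marks per cell for which the absence of resets, the inclusion $M\in\Lambda$ and $(*)$ hold together with probability $1-o(1)$. For this table $X''$ is a $2\alpha$-modification of $X'$.

{\bf The attack.} Assume that these three events occur. Say that a pair $(x,\varphi)\in\Lambda\times\Z_N$ {\it fits} if, when $x$ is written on the points $\varphi+1,\ldots,\varphi+n$, every completely covered cell receives a valid word. The pair $(M,C_0)$ fits.

Eve takes any fitting pair. The completely covered cells are consecutive and have total length at least $n-2\ell$. By $(*)$ they are active and carry their true blocks. She discards the first and the last of them, and is left with a subword of $M$ of length at least $n-4\ell\ge(1-\gamma)n$.

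Finally, in any fitting pair $\varphi$ is at distance less than $n$ from $C_0$, because the two windows of length $n$ intersect. Eve's pair gives such a $\varphi$ as a function of $Y$, and the first $\varphi$ for which $(M,\varphi)$ fits is a function of $M$. By Lemma 1 the leakage tends to 1. \hfill$\square$

{\it Proof of Theorem 3.} Assume $\eta\le1$ and put $n_0=1$. For $i=1,2,\ldots$ apply Lemma 2 to $X^{i-1}$ with $\gamma=2^{-i}$ and $2\alpha=\eta2^{-i}/n_{i-1}$, using a new independent clock. This gives a length $n_i>n_{i-1}$ and an ergodic source $X^i$.

By the Borel--Cantelli lemma, each letter is almost surely changed only finitely often. The limit $X$ is an $\eta$-modification of $X^0$. The first $n_i$ letters of $X$ and $X^i$ differ with probability at most
\[
n_i\sum_{l>i}\eta2^{-l}/n_{l-1}\le2^{-i}.
\]
Hence $\leak_{n_i}(X)\ge1-3\cdot2^{-i}$, and the attack on $X^i$ succeeds on $X$ with probability at least $1-2\cdot2^{-i}$. \hfill$\square$

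\section{The lengths at which every cipher can be broken}

The lengths in Theorem 3 may be very sparse. We now fix the key lengths $k_n\ge1$ and determine how large the set of bad message lengths can be made.

Put $T_0=1$, $T_{j+1}=2^{T_j}$ and $I_j=\{n:T_j\le n<T_{j+1}\}$, and write $\log^*n=j$ for $n\in I_j$. Define the {\it weight} of a set $\Omega$ of lengths by
\[
w(\Omega)=\sum_{j\ge0}\ \max_{n\in\Omega\cap I_j}\frac{k_n}{n},
\]
where an empty maximum is zero. The edit distance $ed(x,y)$ is the least number of insertions, deletions and substitutions of letters turning $x$ into $y$.

{\bf Theorem 4.} {\it i) There is an absolute constant $c_0$ such that, for the cipher of Section 3, every source $X$ and every $\epsilon>0$,
\[
w(\{n:\leak_n(X)>\epsilon\})\le c_0/\epsilon .
\]

ii) Let $\Omega$ be an infinite set with $w(\Omega)<\infty$. For every cipher with key lengths $k_n$, every ergodic source $X^0$ and every $\eta>0$ there is an $\eta$-modification $X$ of $X^0$ with the following properties as $n\to\infty$ in $\Omega$: $\leak_n(X)\to1$, and Eve can compute a word $\hat M$ with $ed(\hat M,M)/n\to0$ in probability.}

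{\it Proof of i).} If $n\in I_j$ and $j\ge2$, then $m\ge T_{j-1}/2\ge T_{j-2}$. So (\ref{upper}) gives
\[
\max_{n\in I_j}\frac{k_n}{n}\,\leak_n(X)\le2(h_{T_{j-2}}-h_{T_{j+1}})+19\max_{n\in I_j}\frac{\log(2n)}{\sqrt n}.
\]
Sum over $j\ge2$. The first terms telescope to at most 6, and the second terms form a convergent series. For $j=0,1$ the left side is bounded by (\ref{upper}). The sum of all the left sides is therefore at most an absolute constant, and i) follows.

{\it Proof of ii).} Here the changes made for long messages also affect shorter ones, so we need checks which tolerate errors. Assume $\eta\le1$.

{\bf Parameters.} Let $u_1<u_2<\ldots$ be the sequence $T_3,T_3^2,T_4,T_4^2,\ldots$; it satisfies $\log u_{i+1}\le2\sqrt{u_i}$. Put
\[
\Omega_i=\Omega\cap[u_i,u_{i+1}),\qquad N_i=u_{i+1}^2,\qquad
\kappa_i=u_i^{-1/2}+\max_{n\in\Omega_i}k_n/n .
\]
Each $I_j$ with $j\ge3$ consists of two of the intervals $[u_i,u_{i+1})$, so $\sum\kappa_i<\infty$. For $n\in\Omega_i$ we have
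\begin{equation}\label{par}
k_n+\log N_i\le4\kappa_in,\qquad \kappa_in\ge\sqrt n .
\end{equation}
Choose $\alpha_i>0$ with $\sum\alpha_i\le\eta/4$ and $\alpha_i/\kappa_i\to\infty$; a small multiple of $\kappa_i(\sum_{l\ge i}\kappa_l)^{-1/2}$ will do. Put
\[
\tau_i=\sum_{l>i}\alpha_l,\qquad\gamma_i=\max(80\kappa_i/\alpha_i,\ \sqrt{\tau_i}\,).
\]
Then $\gamma_i\to0$.

{\bf Constructing the source.} For each $i$ draw a {\it stencil} $s_i:\Z_{N_i}\to\{0,1,*\}$. All entries are independent and take these values with probabilities $\alpha_i/2$, $\alpha_i/2$ and $1-\alpha_i$. Let $\beta_i$ be the fraction of entries of $s_i$ other than $*$. Take independent clocks $C^i$ of periods $N_i$.

Put $X_t=s_i(C^i_t)$ for the largest $i$ with $s_i(C^i_t)\ne*$, and $X_t=X^0_t$ if there is no such $i$. Since $E\sum\beta_i\le\eta/4$, almost surely only finitely many $i$ are involved for each $t$.

{\bf Wrong decryptions conflict with the stencil.} Fix $n\in\Omega_i$, and write $\Phi=C^i_0$ and $\Lambda=\Lambda_{k_n}(Y)$. Consider a pair $(x,\varphi)\in\Lambda\times\Z_{N_i}$. An index $t\in\{1,\ldots,n\}$ is a {\it conflict} of the pair if $s_i(\varphi+t)=1-x_t$. It is {\it correct} if $\varphi+t=\Phi+t'$ and $x_t=M_{t'}$ for some $t'\in\{1,\ldots,n\}$. Let $d(x,\varphi)$ be the number of indices which are not correct.

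Let $E_n$ be the event that $C^i$ is not reset at times $1,\ldots,n$ and that some pair with $d(x,\varphi)\ge\gamma_in$ has at most $\alpha_i\gamma_in/4$ conflicts. We claim that, with the stencils still random,
\begin{equation}\label{claim}
\Pr(E_n)\le e^{-\sqrt n}.
\end{equation}

Condition on $X^0$, all the clocks, all the stencils except $s_i$, the key and Alice's bits, assuming that $C^i$ is not reset at these times. Then each letter $M_{t'}$ is a function of the single entry $s_i(\Phi+t')$, and these $n$ entries are at different points. Now condition on $M$ as well. This determines $\Lambda$ and the correct indices of every pair, and it leaves the entries of $s_i$ independent.

Suppose that $t$ is not correct for $(x,\varphi)$, and put $z=\varphi+t$. There are two cases.

a) The point $z$ is not among $\Phi+1,\ldots,\Phi+n$, or the corresponding letter of $M$ is written by a stencil $s_l$ with $l>i$. Then the conditioning does not affect $s_i(z)$, and $t$ is a conflict with probability $\alpha_i/2$.

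b) We have $z=\Phi+t'$, and no stencil $s_l$ with $l>i$ writes $M_{t'}$. As $t$ is not correct, the observed value of $M_{t'}$ is $1-x_t$. The event $s_i(z)=1-x_t$ forces this value, so conditioning on the value cannot lower its probability below $\alpha_i/2$.

Hence the number of conflicts dominates a binomial variable with mean $\mu=\alpha_id(x,\varphi)/2$. Such a variable is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For $d(x,\varphi)\ge\gamma_in$ this is at most $e^{-\alpha_i\gamma_in/16}\le e^{-5\kappa_in}$. By (\ref{par}) there are at most $e^{4\kappa_in}$ pairs, and (\ref{claim}) follows.

{\bf Fixing the stencils.} By (\ref{claim}), the sum over $n$ of the conditional probabilities of $E_n$ given the stencils is almost surely finite. The Chernoff bound gives $\Pr\{\beta_i>2\alpha_i\}\le e^{-\alpha_iN_i/3}$, which is summable because $\alpha_iN_i\ge u_i$ for large $i$. Also $\Pr\{\sum\beta_i>\eta\}\le1/4$. We can therefore fix the stencils so that
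\[
\Pr(E_n)\to0\ \text{ along }\Omega,\qquad \beta_i\le2\alpha_i\ \text{ for large }i,\qquad \sum\beta_i\le\eta .
\]
Now $X$ is an $\eta$-modification of $X^0$.

{\bf The attack.} For $n\in\Omega_i$, Eve chooses a pair $(\hat M,\varphi)\in\Lambda\times\Z_{N_i}$ with the fewest conflicts.

The clock $C^i$ is reset at one of the times $1,\ldots,n$ with probability at most $n/N_i\to0$. If it is not, a conflict of $(M,\Phi)$ at $t$ requires both $s_i(C^i_t)\ne*$ and $s_l(C^l_t)\ne*$ for some $l>i$. The clocks are independent, so for large $i$ the expected number of such $t$ is at most $4\alpha_i\tau_in$. This number exceeds $\alpha_i\gamma_in/4$ with probability at most $16\tau_i/\gamma_i\le16\sqrt{\tau_i}\to0$. Since $\Pr(E_n)\to0$, Eve's pair has $d(\hat M,\varphi)<\gamma_in$ with probability $1-o(1)$.

Once $\gamma_i<1$, such a pair has a correct index, so $\varphi=\Phi+\sigma$ with $|\sigma|<n$. As $N_i\ge2n$, the two windows overlap in exactly $n-|\sigma|$ points, and $d(\hat M,\varphi)$ is $|\sigma|$ plus the number of disagreements on the overlap. Thus $ed(\hat M,M)\le2d(\hat M,\varphi)<2\gamma_in$.

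The same argument applies to the pair with the fewest conflicts in $\{M\}\times\Z_{N_i}$, which is a function of $M$. So Lemma 1 gives $\leak_n(X)\to1$. \hfill$\square$

{\bf Corollary.} {\it Let key lengths $k_n\ge1$ be given.

i) Some cipher has $\lim\leak_n(X)=0$ for every ergodic source if and only if $\liminf k_n/n>0$.

ii) Some cipher has $\liminf\leak_n(X)=0$ for every ergodic source if and only if $\sum_j\max_{n\in I_j}k_n/n=\infty$. If the series converges, every cipher has $\leak_n(X)\to1$ for some ergodic source.}

{\it Proof.} Sufficiency in i) is Theorem 2. If $\liminf k_n/n=0$, choose an infinite $\Omega$ with $\sum_{n\in\Omega}k_n/n<\infty$ and apply Theorem 4 ii). In ii) the series is the weight of the set of all lengths. If it diverges, every cofinite set has infinite weight, and Theorem 4 i) applies. Otherwise Theorem 4 ii) applies. \hfill$\square$

For example, the series diverges for $k_n=\lceil n/\log^*n\rceil$, $n\ge2$, and converges for $k_n=\lceil n/(\log^*n)^{1+a}\rceil$, $a>0$.

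\section{Sources obeying Hilberg's bound}

The sources above may approach their entropy rate extremely slowly. For natural languages a power law has been conjectured, with exponent about $1/2$ \cite{hi,de}. Accordingly, for $c>0$ and $0<b<1$, let ${\bf H}(c,b)$ be the family of all sources, not necessarily ergodic, with
\begin{equation}\label{hil}
H(X_1\ldots X_t)\le ht+ct^b\quad\text{for all }t\ge1,
\end{equation}
where $h$ is the entropy rate of the source.

The bound (\ref{ryabko}) is of little help here. Given an $n$-letter word, consider the source which repeats it periodically, with a uniform shift, with probability $1/n$, and otherwise emits zeros. For large $n$ it satisfies (\ref{hil}), so the Shtarkov sum of the family is at least $2^n/n^2$.

{\bf Theorem 5.} {\it Fix $c>0$, $0<b<1$ and $0<\epsilon\le1/2$. For all sufficiently large $n$, the least key length $k^*$ of an $\epsilon$-entropically secure cipher for ${\bf H}(c,b)$ satisfies}
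\[
\frac{1}{360}\cdot\frac{c\,n}{\epsilon\,(\log n)^{1-b}}\ \le\ k^*\ \le\ 4\cdot\frac{c\,n}{\epsilon\,(\log n)^{1-b}} .
\]

{\it Proof.} By (\ref{hil}), $h_m-h_n\le H(X_1\ldots X_m)/m-h\le cm^{b-1}$. So the right side of (\ref{upper}) is at most $(2^{2-b}+o(1))\,cn(\log n)^{b-1}$, uniformly over the family. This proves the upper bound. For the lower bound put
\[
\theta=2\epsilon,\qquad\ell=\lceil3\log n\rceil,\qquad r=\lfloor c\ell^b/(3\theta)\rfloor,\qquad q=\lfloor n/\ell\rfloor-1 .
\]
For large $n$ the number $rq/20$ exceeds the claimed lower bound. It therefore suffices to show that a cipher with $k\le rq/20$ is not $\epsilon$-entropically secure.

{\bf Constructing the source.} Given $F:\{0,1\}^{\ell-r}\to\{0,1\}^r$, call the $\ell$-letter words $uF(u)$ valid. With probability $\theta$ (block mode) the source is a concatenation of independent uniform valid words, with a uniform shift. Otherwise (coin mode) it emits fair bits. Its entropy rate is $h=1-\theta r/\ell$.

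For $t\le\ell$ we have $H(X_1\ldots X_t)-ht\le\theta rt/\ell\le ct^b$. For $t>\ell$, the mode and the shift take at most $1+\log\ell$ bits to describe, and in block mode the window contains at least $t/\ell-2$ complete blocks. Hence, for large $n$,
\[
H(X_1\ldots X_t)-ht\le1+\log\ell+2\theta r\le c\ell^b\le ct^b .
\]
So the source lies in ${\bf H}(c,b)$ for every $F$.

{\bf The attack.} A {\it parse} of an $n$-letter word is a sequence of $q$ adjacent $\ell$-letter blocks starting at one of its first $\ell$ positions. It is {\it good} if its blocks are valid and distinct. In block mode let $B$ be the set of generated blocks that meet the message, so $|B|\le q+3$. In coin mode let $B$ be empty. In block mode, $M$ has a good parse with probability at least $1-n^22^{r-\ell}=1-o(1)$.

Choose $F$ uniformly at random. Condition on the mode, the shift, the generated blocks meeting the message, $M$, the key and Alice's bits. This determines $\Lambda_k(Y)$ and reveals $F$ only on the prefixes of the words of $B$. Distinct valid words have distinct prefixes of length $\ell-r$. So a parse with at least $q/10$ blocks outside $B$ is good with probability at most $2^{-rq/10}$. Since $2^k\ell\,2^{-rq/10}\to0$, we can fix $F$ so that, with probability $1-o(1)$, every good parse of a word of $\Lambda_k(Y)$ has more than $9q/10$ of its blocks in $B$.

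Let $V$ be the set of blocks of the first good parse of $M$, and let $V'$ be the set of blocks of the first good parse of a word of $\Lambda_k(Y)$. Take the empty set when there is no such parse. Outside an event of probability $o(1)$, both sets are empty in coin mode, while in block mode both have $q$ elements and
\[
|V\cap V'|\ge0.8q-3,\qquad|V\cup V'|\le1.2q+3 .
\]
We now use min-wise hashing \cite{br}. Under a uniformly random ordering of $\{0,1\}^\ell$, two nonempty sets $V,V'$ have the same least element with probability $|V\cap V'|/|V\cup V'|$. Put $f(M)=\min V$ and $A(Y)=\min V'$, with the empty word as the value for an empty set. For some fixed ordering,
\[
\Pr\{A(Y)=f(M)\}\ge1-\theta+2\theta/3-o(1).
\]
The value $f(M)$ is the empty word with probability at most $1-\theta+o(1)$. It is any given $\ell$-letter word with probability at most $n2^{r-\ell}=o(1)$, because, given the mode and the shift, any $\ell$ consecutive letters include $\ell-r$ independent fair bits. By (\ref{adv}) the leakage is at least $2\theta/3-o(1)>\epsilon$. \hfill$\square$

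For $\epsilon=1/2$ the source in this proof is ergodic. Hence, for every fixed $\epsilon\le1/2$, the order $n/(\log n)^{1-b}$ remains optimal if only the ergodic members of ${\bf H}(c,b)$ have to be protected.

\section{Conclusion}

The analogy between universal coding and encryption with a short key ends at the class of all stationary ergodic sources. A code that overlooks some structure in the source loses a few bits. A cipher that overlooks more structure than its key can cover may reveal almost the whole text, and choosing the key length from the message does not prevent this. At the same time, compression followed by randomisation is as good as any method in the cases considered: it meets the criterion of Theorem 4 exactly and the lower bound of Theorem 5 up to a constant factor.

Our lower bounds are asymptotic, the sources are chosen against the cipher, and Eve searches through all the keys. The exact constant in Theorem 5 remains open.

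\end{document}
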